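# A Short Regret Proof for SkyBandit, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—SkyBandit is a sleeping-bandit algorithm for satellite selection that multiplies all confidence widths by a shared Gaussian variable. Zhang et al. state that its regret is $O(\sqrt{NT\ln T})$ when $N$ orbits appear in $T$ rounds. As printed, with the Gaussian drawn only once, this statement is false: two orbits suffice to force regret at least $(T-1)/32$. We therefore prove it for the algorithm in which the draw is moved inside the loop. After this one change, the full bound holds for every availability sequence and every exploration parameter, with no extra logarithm. The proof multiplies a single inequality by a weight chosen so that the uncertainty of the optimal orbit cancels in expectation. Its only outside tools are the inequalities of Hoeffding and Hölder.**

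## I. Introduction

A learner reduces its uncertainty only about the actions it takes. A regret proof must therefore eliminate the uncertainty of the optimal action, which may seldom be taken. For *upper confidence bound (UCB)* algorithms, optimism does this in one line. Randomized algorithms are optimistic only in some rounds, and most of their analysis is spent on the remaining rounds.

This difficulty arises for SkyBandit, which Zhang et al. [1] proposed to speed up obstruction mapping in Starlink. Their main theorem [1, Theorem 1] asserts regret $O(\sqrt{NT\ln T})$ for any sequence of available orbits and any $T\ge N$. We give a short argument for this bound and identify the correction it requires. Our contributions are as follows.

- In Sec. V-A, we prove the bound when the shared Gaussian is drawn in every round. The regret of a round is nonnegative, so multiplying it by a weight of at least one can only increase it. A suitable two-valued weight gives the troublesome term mean zero.
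- In Sec. V-B, we show that a single initial draw, as specified in [1, Algorithm 1], gives linear regret. The literal statement thus has no proof. We also locate the faulty step and give a conditional guarantee that remains valid.

## II. Related Work

We first review analyses of the same selection rule, and then the ideas closest to our two arguments.

**Shared Perturbations:** Drawing one multiplier per round for all confidence widths is the RandUCB rule of Vaswani et al. [2]. They treat a fixed arm set by reduction to a general theorem for linear bandits, using separate events for estimation accuracy, bounded perturbation, and optimism.

The closest work is that of Huang, Hu, and Pan [3]. With one arm played per round, their CL-SG algorithm is the corrected SkyBandit up to the initial estimates, so the corrected algorithm is not new. They prove regret $O(\sqrt{NT}\ln T)$ in this case. Their proof splits the regret into optimism and deviation terms, bounds the former by an anti-concentration lemma inspired by Russo [4], and then introduces an independent ghost sample. The argument in [1] uses a similar split. Our proof needs none of these three steps, and it improves this case of the bound in [3] by a factor of $\sqrt{\ln T}$.

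**Optimism in Randomized Exploration:** Charging regret to rounds with an optimistic sample goes back to Agrawal and Goyal [5], who separate saturated from unsaturated arms, and to Abeille and Lazaric [6], who use convexity and condition on optimism. Our weight also emphasizes optimistic samples and is indebted to that idea. Kitamura, Liu, and Szepesvári [7] obtain a UCB-style proof by changing the perturbation so that it is optimistic in expectation. We obtain that effect within the analysis, keeping the perturbation centered and of any fixed scale. To our knowledge, this cancellation argument is new. The concentration and counting estimates around it are standard in UCB analyses [8], [9].

**Failure to Explore:** It is well known that one unlucky reward can trap a learner that explores too little; see [10, Lemma 1], and [11] for greedy and pessimistic rules. Our counterexample applies this mechanism to SkyBandit.

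## III. System Model and Problem Formulation

We use the model of [1]. Each orbit $o$ in a finite set $\mathcal O$ has an unknown reward distribution on $[0,1]$ with mean $r(o)$. In round $t$, the terminal sees a nonempty set $\mathcal O_t\subseteq\mathcal O$, selects $o_t\in\mathcal O_t$, and observes a reward. As usual [9], we generate independent samples $X_{o,1},X_{o,2},\dots$ for each orbit in advance, and the $k$-th selection of $o$ returns $X_{o,k}$.

The sequence $\mathcal O_1,\dots,\mathcal O_T$ is arbitrary, and $N:=|\mathcal O_1\cup\dots\cup\mathcal O_T|$. Sets that react to the history are covered in Remark 2. Let $o_t^\star$ maximize $r$ over $\mathcal O_t$, with ties resolved in a fixed order. The regret is

$$R(T):=\mathbf E\Big[\sum_{t=1}^T\Delta_t\Big],\qquad \Delta_t:=r(o_t^\star)-r(o_t)\in[0,1].$$

## IV. The SkyBandit Algorithm

Let $n_o(t)$ count the selections of $o$ before round $t$, and let $\hat r_n(o)$ be the average of $X_{o,1},\dots,X_{o,n}$. The initial estimate in [1] is $\hat r_0(o)=1$; any value in $[0,1]$ works below. Given $\alpha>0$, define the width and the score

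$$s_t(o):=\sqrt{\frac{\alpha\ln t}{n_o(t)+1}},\qquad \bar r_t(o):=\hat r_{n_o(t)}(o)+w_t\,s_t(o).$$

The terminal selects $o_t\in\arg\max_{o\in\mathcal O_t}\bar r_t(o)$, breaking ties by any rule based on what it has observed. We distinguish two versions.

- **Single-draw SkyBandit**, as printed in [1], draws $w\sim\mathcal N(0,1)$ at the start and uses $w_t=w$ throughout.
- **Per-round SkyBandit** draws $w_t\sim\mathcal N(0,1)$ after seeing $\mathcal O_t$, independently of everything so far.

## V. Analytical Results

### A. Regret Analysis

**Theorem 1.** *For every $\alpha>0$ there is a constant $C_\alpha$ such that, for any sequence $\mathcal O_1,\dots,\mathcal O_T$ and any $T\ge N$, per-round SkyBandit satisfies*

$$R(T)\le C_\alpha\sqrt{NT\ln T}.$$

*Proof.* Put $c:=\sqrt{2/\alpha}$, and let $\mathcal E_t$ be the event that

$$|\hat r_{n_o(t)}(o)-r(o)|\le c\,s_t(o)\quad\text{for all }o\in\mathcal O_t.$$

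We proceed in three steps.

1) **Compare Two Scores:** On $\mathcal E_t$,

$$r(o_t^\star)\le\bar r_t(o_t^\star)+(c-w_t)s_t(o_t^\star),\qquad r(o_t)\ge\bar r_t(o_t)-(c+w_t)s_t(o_t).$$

Subtracting and using $\bar r_t(o_t^\star)\le\bar r_t(o_t)$ gives

$$0\le\Delta_t\le(c-w_t)\,s_t(o_t^\star)+(c+w_t)\,s_t(o_t).\tag{1}$$

2) **Cancel the Optimal Orbit:** For $Z\sim\mathcal N(0,1)$, define

$$h(x):=1+\lambda\mathbf 1[x>c],\qquad \lambda:=\frac{c}{\mathbf E[(Z-c)^+]}.$$

Then $h\ge1$ and

$$\mathbf E[h(Z)(c-Z)]=c-\lambda\,\mathbf E[(Z-c)^+]=0.$$

Multiply (1) by $h(w_t)\mathbf 1[\mathcal E_t]$ and write $Y_t:=h(w_t)|c+w_t|$. Since $\Delta_t\ge0$ and $h\ge1$,

$$\Delta_t\mathbf 1[\mathcal E_t]\le h(w_t)(c-w_t)\cdot s_t(o_t^\star)\mathbf 1[\mathcal E_t]+Y_t\,s_t(o_t).$$

The bounded factor $s_t(o_t^\star)\mathbf 1[\mathcal E_t]$ is determined before $w_t$ is drawn, so the first term has mean zero. Using $\Delta_t\le1$ outside $\mathcal E_t$, we obtain

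$$\mathbf E[\Delta_t]\le\mathbf E[Y_t\,s_t(o_t)]+\Pr(\overline{\mathcal E_t}).\tag{2}$$

3) **Sum over Rounds:** Let $k_t:=n_{o_t}(t)+1$, so that $s_t(o_t)\le\sqrt{\alpha\ln T}\,k_t^{-1/2}$. The number $M:=\mathbf E[Y_t^3]^{1/3}$ is finite and depends only on $\alpha$. Hölder's inequality and the counting bound in Lemma 1 of the Appendix give

$$
\begin{aligned}
\mathbf E\sum_{t=1}^T Y_tk_t^{-1/2}
&\le\Big(\mathbf E\sum_{t=1}^T Y_t^3\Big)^{1/3}\Big(\mathbf E\sum_{t=1}^T k_t^{-3/4}\Big)^{2/3}\\
&\le MT^{1/3}\big(4N^{3/4}T^{1/4}\big)^{2/3}=4^{2/3}M\sqrt{NT}.
\end{aligned}
$$

By Lemma 2 of the Appendix, the probabilities in (2) sum to at most $\sqrt{8NT}$. Hence

$$R(T)\le4^{2/3}M\sqrt{\alpha NT\ln T}+\sqrt{8NT}.\tag{3}$$

For $T\ge2$, this proves the claim with $C_\alpha=4^{2/3}M\sqrt\alpha+\sqrt{8/\ln2}$. If $T=1$, then $N=1$ and the regret is zero. □

Step 3 uses Hölder's inequality because $o_t$ depends on $w_t$. The Cauchy–Schwarz inequality would produce a harmonic sum and lose a factor of $\sqrt{\ln T}$.

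*Remark 1 (The constant).* For the value $\alpha=0.8$ used in [1], we have $c=\sqrt{5/2}$. Evaluating the Gaussian integrals gives $\lambda<66$ and $M<94$, so $C_{0.8}<220$. The constant claimed in [1] exceeds $500$.

*Remark 2 (Adaptive availability).* The orbit filter in [1] depends on past observations, which can make $N$ random. Suppose that $\mathcal O_t$ is any function of the history and of independent external randomness. Then (3) holds with $\mathbf E[N]$ in place of $N$.

Steps 1 and 2 are unchanged, and Step 3 uses $\mathbf E[N^{3/4}]\le\mathbf E[N]^{3/4}$. For Lemma 2, no sample of $o$ is read before $o$ first appears. The event that $o$ appears by round $T$ is therefore independent of $(X_{o,k})_{k\ge1}$. The union bound in that lemma becomes $\sum_{o}\Pr(o\text{ appears})\cdot2/t=2\,\mathbf E[N]/t$.

### B. Failure of a Single Draw

Step 2 needs $w_t$ to be independent of the past. With a single draw, the conclusion itself fails.

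**Theorem 2.** *For every $\alpha>0$ and every tie-breaking rule, there is an instance with two always-available orbits on which single-draw SkyBandit has $R(T)\ge(T-1)/32$ for all $T$.*

*Proof.* The first selection is made before any reward is seen, so the joint law of $(w,o_1)$ does not depend on the reward distributions. Name the orbits $a$ and $b$ so that $\Pr(w\le0,\ o_1=b)\ge1/4$. Give $a$ Bernoulli rewards with mean $1/2$, and give $b$ the constant reward $1/4$. The event

$$\mathcal G:=\{w\le0,\ o_1=b,\ X_{a,1}=0\}$$

has probability at least $1/8$.

On $\mathcal G$, consider any round with $n_a(t)=1$. Since $n_b(t)\ge1$, we have $s_t(a)\ge s_t(b)$. As $w\le0$,

$$\bar r_t(a)=w\,s_t(a)\le w\,s_t(b)<\tfrac14+w\,s_t(b)=\bar r_t(b).$$

Thus $a$ is never selected a second time. On $\mathcal G$, at least $T-1$ rounds each incur regret $1/4$. Regret is nonnegative elsewhere, so $R(T)\ge(T-1)/32$. □

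The pseudocode in [1] divides an orbit's total reward by $t-1$, whereas the accompanying text specifies the empirical mean. We have followed the text. Theorem 2 holds under either reading, because the comparison needs only a zero estimate for $a$ and a positive estimate for $b$.

The decisive error is in the proof of [1, Lemma 3]. There, Markov's inequality is applied at a threshold that is a conditional expectation given $w$, and hence is random. The inequality is valid conditionally on $w$. However, the constant lower bound on the probability of optimism is obtained by averaging over $w$, and it is no longer available after conditioning.

A conditional guarantee does hold for the single draw. If $w\ge c$, the first term on the right of (1) is nonpositive. Lemmas 1 and 2 hold for every fixed $w$, so the usual UCB argument gives

$$\mathbf E\Big[\sum_{t=1}^T\Delta_t\,\Big|\,w\Big]\le2(c+w)\sqrt{\alpha NT\ln T}+\sqrt{8NT}\qquad\text{on }\{w\ge c\}.$$

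For $\alpha=0.8$, this event has probability about $0.057$.

## VI. Conclusion

SkyBandit with a single initial Gaussian draw can suffer linear regret. Drawing the Gaussian in every round restores the full $O(\sqrt{NT\ln T})$ guarantee. The proof is the UCB argument with two additions: a weight that cancels the width of the optimal orbit, and one use of Hölder's inequality. These results concern regret only and make no claim about the map-construction experiments in [1].

## Appendix

**Lemma 1.** *For any selections $o_1,\dots,o_T$ among $N$ orbits and any $0<q<1$, the numbers $k_t=n_{o_t}(t)+1$ satisfy*

$$\sum_{t=1}^Tk_t^{-q}\le\frac{N^qT^{1-q}}{1-q}.$$

*Proof.* Each positive integer occurs among the $k_t$ at most once per orbit. The $j$-th smallest of them is therefore at least $j/N$, and the sum is at most $\sum_{j=1}^T(N/j)^q\le N^q\int_0^Tx^{-q}\,dx$. □

**Lemma 2.** *For any selection rule, $\sum_{t=1}^T\Pr(\overline{\mathcal E_t})\le\sqrt{8NT}$.*

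*Proof.* Hoeffding's inequality [12] states that an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Thus, for $t\ge2$ and $n\ge1$,

$$\Pr\Big(|\hat r_n(o)-r(o)|>\sqrt{\tfrac{2\ln t}{n+1}}\Big)\le2t^{-4n/(n+1)}\le2t^{-2}.$$

For $n=0$ this event is impossible, since $2\ln t>1$. A union bound over the $N$ orbits and all $n<t$ gives $\Pr(\overline{\mathcal E_t})\le2N/t$, which also holds trivially for $t=1$. A probability is at most its square root, so the sum is at most $\sum_{t=1}^T\sqrt{2N/t}\le\sqrt{8NT}$. □

## References

[1] Q. Zhang, Z. Huang, J. Zhao, A. Ahangarpour, and J. Pan, "Faster Exploration and Exploitation for Communication Environment Awareness in Starlink."

[2] S. Vaswani, A. Mehrabian, A. Durand, and B. Kveton, "Old Dog Learns New Tricks: Randomized UCB for Bandit Problems," in *Proceedings of AISTATS*, 2020. arXiv:1910.04928.

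[3] Z. Huang, B. Hu, and J. Pan, "Worst-Case Regret Bounds for Combinatorial Thompson Sampling in Sleeping Semi-Bandits," arXiv:2605.09277, 2026.

[4] D. Russo, "Worst-Case Regret Bounds for Exploration via Randomized Value Functions," in *Advances in Neural Information Processing Systems*, 2019.

[5] S. Agrawal and N. Goyal, "Thompson Sampling for Contextual Bandits with Linear Payoffs," in *Proceedings of ICML*, 2013.

[6] M. Abeille and A. Lazaric, "Linear Thompson Sampling Revisited," in *Proceedings of AISTATS*, 2017. arXiv:1611.06534.

[7] T. Kitamura, S. Liu, and C. Szepesvári, "Randomized Exploration for Linear Bandits via Absolute Perturbations," arXiv:2606.28616, 2026.

[8] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time Analysis of the Multiarmed Bandit Problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[9] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

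[10] B. Kveton, C. Szepesvári, S. Vaswani, Z. Wen, M. Ghavamzadeh, and T. Lattimore, "Garbage In, Reward Out: Bootstrapping Exploration in Multi-Armed Bandits," in *Proceedings of ICML*, 2019. arXiv:1811.05154.

[11] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins, "Bandit Social Learning: Exploration under Myopic Behavior," arXiv:2302.07425, 2023.

[12] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
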